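# Error-Compensated Pruning with a Private Order in Every Row

Claude

*Autonomous unpublished manuscript*

## Abstract

Li showed that error-compensated pruning of an $m\times d$ layer runs in matrix multiplication time when all rows visit the columns in one order. We ask what it costs to give each row its own order of the mask groups, and find a square-root law. For every fixed $r$-of-$q$ rule, $m\le d$, and almost all choices of orders, one-pass pruning needs $\Omega(d^2\sqrt m)$ operations on almost every input. The bound is unconditional and holds for both the inverse-Cholesky and the direct inverse-matrix kernel. It permits unlimited preprocessing of the calibration data and any interleaving of the rows.

For the direct kernel we match it up to $d^{o(1)}$ whenever $m\le\sqrt d$. We also match it for square layers with half of each group removed and group width between $d^{1/3}$ and $d^{1/2}$. The exponent there is exactly $5/2$, against at most $9/4$ for a shared order. For the well-conditioned inverse-Cholesky kernel and $m\le\sqrt d$, the law is tight for linear error transport at inverse-polynomial accuracy. Gaps remain for square layers with narrow groups and for the exact inverse-Cholesky kernel.

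## 1 Introduction

Row-wise pruning treats the rows of a layer independently, yet its fast implementations make them all visit the columns in the same order. GPTQ [6] adopted this convention so that one factorization could serve every row, and SparseGPT [5] kept it. Other compression methods, including OBC [7] and COMQ [18], give each row an order of its own.

For a shared order and $m=\Theta(d^\alpha)$ rows, Li [9] executes the procedure from a supplied factor in

$$O_\varepsilon(d^{\rho(\alpha)+\varepsilon}),\qquad \rho(\alpha)=\omega(\alpha,1,1), \tag{1}$$

operations. Here $\rho(\alpha)$ is the exponent of a $d^\alpha\times d$ by $d\times d$ product, and $\omega=\rho(1)$. Subsequent work gives, in characteristic zero,

$$\omega\le 9/4,\qquad \rho(\alpha)=2\quad(0\le\alpha\le1/2); \tag{2}$$

see [12] for the first bound and [15, Corollary 1.2] or [1] for the second. Thus $\sqrt d$ rows with a shared order cost essentially as much as one row.

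How much of this saving survives when the orders differ? The obvious new expense is a factorization for each row. That expense disappears if preprocessing is free, or if one uses the direct kernel of Li, Liang, Shi, and Song [10]. We show that a second expense remains. Moving the errors in $m$ unrelated orders costs at least about $\sqrt m$ times as much as moving them in one row, and in a wide range of shapes this factor is also sufficient.

**Notation.** Indices start at zero, and weights and errors are row vectors. Submatrices keep their original labels. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise norms, and $\kappa_2$ for the condition number. Logarithms have base two. "Almost every" refers to Lebesgue measure.

### 1.1 The problem and the main result

Let $d=nq$, and divide the columns into $n$ consecutive groups of width $q$. Row $i$ has a prescribed permutation $\pi_i$ of the groups, its *private order*. Inside a group it visits the columns from left to right. Write $k\prec_i j$ if it visits column $k$ before column $j$.

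Let $H\succ0$ be the damped calibration covariance, and put $P=H^{-1}$. Row $i$ uses a factor $U^{(i)}$ that is upper triangular in the order $\prec_i$. We consider both kernels of [9].

- The *direct kernel* has $U^{(i)}_{kj}=P_{kj}$ for $k\preceq_i j$.
- The *inverse-Cholesky kernel* has $U^{(i)\top}U^{(i)}=P$ and a positive diagonal.

Set $\Gamma^{(i)}_{kj}=U^{(i)}_{kj}/U^{(i)}_{kk}$ for $k\prec_i j$, and zero otherwise. We omit the superscript when the row is fixed.

**Definition 1.1** (Pruning with private orders). Let $1\le r<q$ and $W\in\mathbb R^{m\times d}$. For each row $i$, start from $v=W_{i,:}$ and treat the groups in the order $\pi_i$.

1. On entering a group, mark for removal its $r$ columns of smallest score $v_j^2/U_{jj}^2$. Ties are broken by index.
2. For each column $k$ of the group in turn, put $x_k=v_k$ if $k$ is marked and $x_k=0$ otherwise. Output $Q_{ik}=v_k-x_k$, and subtract $x_k\Gamma_{kj}$ from $v_j$ for all $j\succ_i k$.

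When every $\pi_i$ is the identity, this is Definition 1.1 of [9].

The order affects the result. Take the direct kernel with $r=1$, $q=2$ and the row $(2,3\mid4,6)$. Let $P$ be the identity except for $P_{02}=P_{20}=-1/2$. Starting with the left group gives $(0,3\mid0,6)$, while starting with the right group gives $(4,0\mid0,6)$.

An algorithm is *one-pass* if, within each row, it emits the outputs of a group before reading the weights of the next group. Different rows may be interleaved in any way. The covariance and the orders are known in advance, and computing with them is free. Section 2 gives the formal model.

The recursion behind (1) becomes one-pass by storing only corrections and adding $W$ at group entry. Moreover, every executor that accepts arbitrary decision rules as black boxes yields a one-pass algorithm (Corollary 7.1).

For exponent statements, take

$$m=\Theta(d^\alpha),\quad q=\Theta(d^\gamma),\quad \min\{r,q-r\}=\Theta(q),\qquad \alpha\ge0,\quad 0\le\gamma<1,\quad \alpha+2\gamma\le2. \tag{3}$$

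Fixed rules such as 2-of-4 have $\gamma=0$. Let $\psi(\alpha,\gamma)$ be the infimal exponent of one-pass pruning under the direct kernel, in the worst case over $H$, the orders, and $W$.

**Theorem 1.2** (The square-root law).

*(i) There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $m\ge1$ and $1\le r<q$. For all but a $2^{-n/512}$ fraction of the order tuples, for either kernel, and for almost every $H\succ0$, every one-pass algorithm takes at least*

$$c\,r(q-r)\,n^2\min\{\sqrt m,\;n/\log n\} \tag{4}$$

*steps on almost every $W$.*

*(ii) Under (3),*

$$2+\frac\alpha2\;\le\;\psi(\alpha,\gamma)\;\le\;2+\frac\alpha2+\frac12\max\{0,\;\rho(\alpha)-2-(3-\omega)\gamma\}. \tag{5}$$

*(iii) In particular, $\psi(\alpha,\gamma)=2+\alpha/2$ for $\alpha\le1/2$. For square layers,*

$$\psi(1,\gamma)=\frac52\quad\left(\frac13\le\gamma\le\frac12\right),\qquad \frac52\le\psi(1,0)\le\frac{21}8.$$

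Consequently one-pass 2-of-4 pruning of a square layer with private orders is strictly harder than matrix multiplication, under either kernel.

The difficulty does not come from generic real entries or ill-conditioning. At the loss of one logarithm, (4) holds for covariances with unit diagonal and off-diagonal entries $\pm d^{-2}$ (Theorem 5.1). The same theorem covers approximate transport, for which Theorem 6.1 gives a matching inverse-Cholesky upper bound.

### 1.2 Why the square root appears

While a row advances through $b$ columns, it must apply about $b^2$ kernel entries to weights it has just read. Rows with a shared order use the same entries, and a matrix product serves them together. Rows with random orders use mostly different entries until $mb^2$ reaches $d^2$.

At $b\approx d/\sqrt m$, the rows therefore use a constant fraction of the entire kernel. A computation that applies $d^2$ independent coefficients to new data needs about $d^2$ steps, whatever it has stored beforehand. An execution contains about $d/b=\sqrt m$ such stretches.

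Over longer stretches the rows overlap, and the upper bound exploits this in two ways. Very long stretches are handled by one dense product. For intermediate ones, we collect the rows that need the same pair of groups and multiply them together.

### 1.3 Relation to earlier work

The pruning procedure and the prefix recursion come from [9], and Lemma 4.3 is a first-order version of its Lemma 6.1. The superquadratic hardness statements in that paper are reductions from matrix multiplication, so they cannot go beyond $\rho(\alpha)$. We know of no earlier lower bound on the cost of private orders.

The closest analogue is dynamic convolution. Reif and Tate [14] serve each request in roughly square-root time, and Frandsen, Hansen, and Miltersen [4] prove a square-root lower bound in algebraic computation trees. The latter paper also gives linear bounds per request for dynamic matrix products. There an adversary chooses the requests. Here the orders are known and the algorithm chooses the interleaving, which is enough freedom to reach (1) when the orders agree. Our lower bound has to hold for all interleavings at once.

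Counting the parameters of a linear circuit is classical [2]. Cutting an execution into time windows follows Hong and Kung [8] and Pătraşcu and Demaine [13]. The balance between dense products and direct updates is familiar from dominance products [11] and sparse multiplication [17]. Appendix A uses the block projections of Eberly et al. [3].

## 2 A one-pass interface

Fix $H$, the kernel and the orders. A *one-pass algorithm* is a finite computation tree whose shape and real constants may depend arbitrarily on these data. A step is an arithmetic operation, a nonnegative square root, a comparison, the reading of a weight, or the emission of an output entry. Each weight is read once and each output is emitted once. Within a row, all reads and emissions of a group precede those of the next group.

The upper bounds have a more special form. A *linear program* is a straight-line program whose steps read an input, emit a value, or form $au+bv$. Here $a,b$ are real constants, and $u,v$ are earlier values or zero. Let $\Gamma^\circ$ be $\Gamma$ with the entries inside each group set to zero.

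**Definition 2.1** (Transport circuit). A transport circuit is a linear program for the maps $x\mapsto y=x\Gamma^\circ$ of all $m$ rows. Each row serves its groups in order. For a group $G$ it first emits $y_G$ and then reads $x_G$. A program with this timing is *$\delta$-accurate* if its matrix is within $\delta$ of $\bigoplus_i\Gamma^{(i)\circ}$ in operator norm.

**Lemma 2.2** (From transport to pruning). *A transport circuit with $s$ steps gives a one-pass algorithm with $s+O(mdq)$ steps. A $\delta$-accurate circuit gives the exact pruning output of a matrix $W'$ with $\|W'-W\|_F\le\delta\|X\|_F$, where $X$ holds the computed removed values of all rows.*

*Proof.* The values on entry to $G$ are $W_{i,G}-y_G$. Selecting the mask and making the updates inside $G$ take $O(q^2)$ steps and produce $x_G$. If the circuit emits $\widetilde y$ in place of $y=x\Gamma^\circ$, put $W'_{i,:}=W_{i,:}-(\widetilde y-y)$. By induction over the groups, the exact procedure on $W'$ sees the same entry values as the computed one. $\square$

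Throughout, $\mu$ is the total cost of a bilinear algorithm for an $m\times d$ by $d\times d$ product, with $md\le\mu\le2md^2$. Bilinear algorithms attain the multiplication exponents up to any $\varepsilon>0$ [2]. Fixing their right factor gives linear programs.

## 3 Recursive transport with private orders

Under the direct kernel, all rows take their coefficients from one matrix $F=\operatorname{diag}(P)^{-1}P$. This is the only property of the kernel used in this section.

**Theorem 3.1** (Transport for arbitrary orders). *Suppose square products of order $s$ have bilinear algorithms of cost $O(s^\tau)$, where $2<\tau\le5/2$. For all orders, the direct kernel has a transport circuit of size*

$$O\!\left(d\sqrt m\,\bigl(d+\sqrt{\mu q^{\tau-3}}\bigr)\log(2n)\right). \tag{6}$$

*Given $P$, this bound includes the arithmetic needed to form the circuit's constants.*

*Proof.* At time $t\in[0,n)$, row $i$ serves group $\pi_i(t)$. Maintain an $m\times d$ array of corrections, initially zero, and recurse on intervals of time. On entry to an interval, the entries to be served during it hold exactly the contributions of all times before it.

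At a single time, emit these entries and read the new values $x$. Otherwise split the interval into halves $L,R$ of length at most $\ell$. Process $L$. In each row $i$, add the contributions of the groups $\pi_i(L)$ to the groups $\pi_i(R)$. This establishes the entry condition for $R$, which is processed next. Correctness follows by induction.

There are two ways to perform the middle step. The first places the values read during $L$ in an otherwise zero $m\times d$ matrix, multiplies by $F$, and keeps the required entries. It costs $O(\mu)$.

The second treats each ordered pair $(a,b)$ of groups separately. Let $t_{ab}$ count the rows with $a\in\pi_i(L)$ and $b\in\pi_i(R)$. These rows need one $t_{ab}\times q$ by $q\times q$ product. Tiling by squares computes such a product with $t$ rows in $O(q^2t^{\tau-2})$ steps if $t\le q$, and in $O(tq^{\tau-1})$ steps if $t\ge q$. Since $\tau\le5/2$, both costs are $O(q^2\sqrt t+tq^{\tau-1})$.

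We have $\sum t_{ab}\le m\ell^2$, so Cauchy–Schwarz gives $\sum\sqrt{t_{ab}}\le n\ell\sqrt m$. The second method therefore costs

$$O\bigl(q^2n\ell\sqrt m+m\ell^2q^{\tau-1}\bigr).$$

By the inequality $\min\{\mu,A+B\}\le A+\sqrt{\mu B}$, the cheaper method costs

$$O\!\left(\ell\sqrt m\,\bigl(q^2n+\sqrt{\mu q^{\tau-1}}\bigr)\right).$$

The lengths $\ell$ sum to $O(n\log(2n))$ over the recursion, which gives (6). This also absorbs the $O(d^2+md)$ steps for forming $F$, reading and emitting. $\square$

A single-scale schedule will also be useful. A *refresh* at time $t$ computes, in every row, the contributions of all times before $t$ to all remaining columns.

**Lemma 3.2** (Periodic refreshes). *If a refresh at any time has a linear program of size $\nu$, then there is a transport circuit of size $O(d\sqrt{m\nu}+mdq)$.*

*Proof.* Divide time into batches of $\ell=\lceil\sqrt{\nu/m}/q\rceil$ groups, and refresh between batches. The refreshes cost at most $n\nu/\ell\le d\sqrt{m\nu}$. Add the contributions inside each batch directly, at total cost $O(md\ell q)$. $\square$

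For the direct kernel, $\nu=O(\mu)$. This schedule never consults the future part of an order, so each row may even choose its next group from its completed history.

## 4 Independent kernel entries inside a time window

Assume $n$ is sufficiently large. Choose an integer

$$1\le m_0\le\min\left\{m,\ \Bigl(\frac{n}{512\log(2n)}\Bigr)^2\right\},$$

and set

$$g=\Bigl\lfloor\frac{n}{256\sqrt{m_0}}\Bigr\rfloor,\qquad h=\Bigl\lfloor\frac n{4g}\Bigr\rfloor,\qquad N=r(q-r)\Bigl\lceil\frac{m_0g^2}4\Bigr\rceil.$$

These choices give

$$g\ge\frac n{512\sqrt{m_0}}\ge\log(2n),\qquad \lfloor h/2\rfloor\ge31\sqrt{m_0},\qquad N\ge2^{-20}r(q-r)n^2. \tag{7}$$

Only the first $m_0$ rows enter the argument. In each of them, cut the first $2gh\le n/2$ positions of the order into $h$ *cells* of $2g$ consecutive groups. A cell *covers* the $g^2$ unordered pairs with one group in its first half and one in its second half.

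### 4.1 Controlling every interleaving

Call the orders *dispersed* if every set of $m_0$ cells covers at least $m_0g^2/4$ distinct pairs. Several of these cells may belong to the same row.

**Lemma 4.1** (Dispersion). *Independent uniform orders are dispersed with probability at least $1-2^{-n/512}$.*

*Proof.* Fix $m_0$ cells and reveal their contents one cell at a time. Call a pair *old* if an earlier cell in this list covers it. Call a cell *bad* if at least half its pairs are old.

There are at most $m_0g^2$ old pairs, and each row always has at least $n/2$ unrevealed groups. Hence two newly revealed positions of a row form an old pair with conditional probability at most

$$\frac{m_0g^2}{n^2/16}\le2^{-12}.$$

Partition the position pairs of a cell into $g$ perfect matchings. In a bad cell, some matching has at least $g/2$ old pairs. Take a union bound over the matching and this subset of it, revealing the subset pair by pair. Conditionally on all earlier cells, the cell is bad with probability at most

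$$g\,2^g\,2^{-6g}\le2^{-4g}.$$

At least half of the chosen cells are therefore bad with probability at most $2^{m_0}2^{-2gm_0}$. Otherwise the cells cover at least $(m_0/2)(g^2/2)$ pairs.

There are $\binom{m_0h}{m_0}\le(eh)^{m_0}\le n^{m_0}$ sets of cells. By (7), the total failure probability is at most

$$(2n)^{m_0}2^{-2gm_0}\le2^{-gm_0}\le2^{-n/512}.\qquad\square$$

A *window* is a run of consecutive steps of an execution. It *contains* a cell if it includes all the reads and emissions of that cell.

**Lemma 4.2** (Windows). *Every execution of a one-pass algorithm or of a transport circuit has at least $31\sqrt{m_0}$ disjoint windows, each containing at least $m_0$ cells.*

*Proof.* Associate with each cell the interval from its first read or emission to its last. The intervals belonging to one row are disjoint. Cut the execution after every $2m_0$-th right endpoint. This gives $\lfloor h/2\rfloor$ windows, in each of which $2m_0$ cells end. At most one of those cells per row began before the window, so the window contains at least $m_0$ of them. $\square$

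### 4.2 Linearizing a window

**Lemma 4.3** (The derivative of a window). *Fix a one-pass algorithm. For almost every $W$, the pruning mask is constant near $W$, and every window of $s$ steps has the following property. The Jacobian of the outputs emitted in the window, with respect to the weights read in it, is computed by a linear program with at most $s$ steps.*

*Proof.* Consider the sets of inputs that produce a given mask, that reach a given node, or that reach a given square root with radicand zero. These finitely many sets are semialgebraic, so their boundaries are null. Near any $W$ outside these boundaries, the mask and the path are constant, and each radicand is either positive or identically zero. All values on the path are then analytic near $W$.

Differentiate at $W$ with respect to the weights read in the window. Constants and values produced before the window have derivative zero. The derivative of each arithmetic or square-root step is a linear combination of the derivatives of at most two operands. Comparisons produce no value and can be deleted. $\square$

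Next we compute this Jacobian. Fix a row and its mask. Let $D$ be diagonal, with ones at the removed columns and zeros elsewhere. If $v_j$ is the value of column $j$ when it is processed, then $v=W_{i,:}-vD\Gamma$. For a removed column $k$ and a retained column $j\succ_i k$, it follows that

$$\frac{\partial Q_{ij}}{\partial W_{ik}}=\bigl[(I+D\Gamma)^{-1}\bigr]_{kj}. \tag{8}$$

**Lemma 4.4** (Both kernels to first order). *For a fixed order and mask, $\Gamma$ and (8) are rational functions of $H$, defined for all $H\succ0$. Suppose $H=I-S$, where $\|S\|_{\max}\le\eta$ and $d\eta$ is below a small absolute constant. Then, for $k\prec_i j$ with $k$ removed,*

$$\Gamma_{kj}=S_{kj}+O(d\eta^2),\qquad \bigl[(I+D\Gamma)^{-1}\bigr]_{kj}=-S_{kj}+O(d\eta^2).$$

*The first estimate holds for all $k\prec_i j$, and the implied constants are absolute.*

*Proof.* The direct kernel has $\Gamma_{kj}=P_{kj}/P_{kk}$. If $B$ is the set of columns preceding $k$, the inverse-Cholesky kernel has

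$$\Gamma_{kj}=\frac{P_{kj}-P_{kB}P_{BB}^{-1}P_{Bj}}{P_{kk}-P_{kB}P_{BB}^{-1}P_{Bk}}. \tag{9}$$

The denominators are positive and $I+D\Gamma$ is unit triangular. This proves the first assertion.

The entries of $S^t$ are at most $d^{t-1}\eta^t$ in magnitude. Hence $P=I+S+O(d\eta^2)$ entrywise. Since $\|P_{BB}^{-1}\|_2\le\|H\|_2\le2$, both subtracted terms in (9) are $O(d\eta^2)$. This gives the estimate for $\Gamma$ under either kernel. The same bound on powers then gives $(I+D\Gamma)^{-1}=I-D\Gamma+O(d\eta^2)$ entrywise. $\square$

### 4.3 Counting parameters

Suppose the orders are dispersed, and take $m_0$ cells with a mask on each. By a fixed rule, select $\lceil m_0g^2/4\rceil$ covered pairs of groups and one covering cell for each pair. In that cell's row $i$, combine each removed column $k$ of the earlier group with each retained column $j$ of the later group.

This gives $N$ *designated triples* $(i,k,j)$. Their unordered column pairs $\{k,j\}$ are all different.

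*Proof of Theorem 1.2.* For part (i), take $m_0$ as large as allowed and fix dispersed orders. For a choice of $m_0$ cells and of a mask for the layer, let $\Phi(H)\in\mathbb R^N$ list the quantities (8) at the designated triples.

By Lemma 4.4, the differential of $\Phi$ at $H=I$ is the projection onto $N$ distinct off-diagonal coordinates of a symmetric matrix. It is therefore surjective. Since $\Phi$ is rational, it is a submersion outside a proper algebraic subset. Thus preimages of null sets under $\Phi$ are null.

A linear program with $s$ steps has one of finitely many wirings, and its matrix entries are polynomials in at most $2s$ constants. The vectors of $N$ designated entries obtainable with $s<N/2$ consequently form a null set $\mathcal Z\subset\mathbb R^N$. There are finitely many choices of cells and masks. Hence almost every $H$ has $\Phi(H)\notin\mathcal Z$ for all of them. This condition does not depend on the algorithm.

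Fix such an $H$, a one-pass algorithm, and a matrix $W$ as in Lemma 4.3. Every window containing $m_0$ cells must have at least $N/2$ steps. Lemma 4.2 gives at least $15N\sqrt{m_0}$ steps in total. Together with (7) and Lemma 4.1, this proves (4).

For part (ii), condition (3) gives $r(q-r)n^2=\Theta(d^2)$ and $\sqrt m=O(n)$. Thus (4) has exponent $2+\alpha/2$. For the upper bound, apply Theorem 3.1 with $\tau=\omega+\varepsilon$ and $\mu=O(d^{\rho(\alpha)+\varepsilon})$. The additional term $mdq$ of Lemma 2.2 is $O(d^2\sqrt m)$.

Part (iii) follows from (2) and (5), since $\omega-2-(3-\omega)\gamma\le(1-3\gamma)/4$. $\square$

The lower-bound argument is local in $W$. If an algorithm is correct only on an open set of weights, the bound holds almost everywhere on that set.

## 5 Short entries and approximate transport

A null set can contain every rational matrix. To obtain covariances with short entries, we replace dimension by a count of sign patterns. We use Warren's theorem [16]: if $N\ge u$, then $N$ real polynomials of degree at most $D$ in $u$ variables attain at most $(4eDN/u)^u$ sign vectors in $\{\pm1\}^N$.

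**Theorem 5.1** (Sign covariances). *Let $n$ be sufficiently large and fix dispersed orders. Let $H=I-S$, where $S$ is symmetric, has zero diagonal, and has independent uniform entries $\pm d^{-2}$ above the diagonal. With probability at least $1-2^{-N/2}$, the following hold for both kernels.*

*(i) Every one-pass algorithm takes $\Omega(N\sqrt{m_0}/\log d)$ steps on almost every $W$.*

*(ii) Every $d^{-3}$-accurate transport circuit has $\Omega(N\sqrt{m_0}/\log d)$ steps.*

*Proof.* Put $s=\lfloor c_1N/\log d\rfloor$ for a small absolute constant $c_1$. By Lemma 4.2, it suffices to exclude a window that contains $m_0$ cells and has at most $s$ steps. Such a window makes at least $2gqm_0$ reads, so we may assume $s\ge2gqm_0$.

In case (i), Lemma 4.3 turns the window into a linear program. By Lemma 4.4, its designated entries equal $-S_{kj}+O(d^{-3})$. In case (ii), fix any mask and replace all values produced before the window by zero. The resulting program has designated entries $S_{kj}+O(d^{-3})$. In both cases, up to one common sign, the designated entries have the signs of $N$ independent entries of $S$.

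Set the inputs outside the chosen cells to zero, and discard the outputs outside them. There are at most $n^{m_0}$ choices of cells and $2^s$ masks on them. Since $s\le N\le d^2$, there are $d^{O(s)}$ wirings, including the labels of inputs and outputs.

For each choice, the designated entries are polynomials of degree at most $s$ in $2s$ variables. Warren's theorem allows at most $(2eN)^{2s}$ sign vectors. Each agrees with the signs of $S$, up to a common sign, with probability $2^{1-N}$. The probability that any such program exists is at most $d^{O(s)}2^{-N}$. This is at most $2^{-N/2}$ when $c_1$ is small. $\square$

These instances meet promises of the kind used in [9]. Their condition number is $1+O(1/d)$. In every group, restrict the first $r$ weights to $(0,1)$ and the others to $(3,4)$. Since $\|\Gamma\|_{\max}=O(d^{-2})$, induction shows that all current values stay below $5$ in magnitude and all corrections are $O(1/d)$. Also $U_{jj}=1+o(1)$. For large $d$, every retained score therefore exceeds every removed score in its group by at least $7$. Part (i) applies to algorithms that are correct only on this open box.

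## 6 The inverse-Cholesky kernel

With this kernel, the factors of different rows are no longer parts of one matrix. Together they have $\Theta(md^2)$ entries. They can nevertheless be applied in far fewer steps, because every refresh reduces to products with the common matrix $H$. The bounds in this section use the free preprocessing of the model.

**Theorem 6.1** (Inverse-Cholesky transport). *Fix arbitrary orders.*

*(i) If $\kappa_2(H)\le2$ and $0<\delta\le1/2$, there is a $\delta$-accurate transport circuit of size*

$$O\bigl(d\sqrt{m\mu\log(n/\delta)}+mdq\bigr).$$

*(ii) For every $H\succ0$, there is an exact transport circuit of size*

$$O\bigl((md^2)^{3/4}(\mu\log d)^{1/4}+mdq\bigr).$$

*Proof.* Use the batches of Lemma 3.2. Fix a row and put $\Delta=x(I+\Gamma)$. At the start of a batch, let $B$ be the processed columns, $R$ the remaining columns, and $J\subseteq R$ the columns of the batch. Triangularity and $PH=I$ give

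$$x_B\Gamma_{BR}=\Delta_BU_{BB}^{-1}U_{BR}=\Delta_BP_{BB}^{-1}P_{BR}=-\Delta_BH_{BR}H_{RR}^{-1}. \tag{10}$$

This is the refresh. After the batch, we extend $\Delta$ by

$$\Delta_J=x_J(I+\Gamma)_{JJ}-(\Delta_BH_{BR}H_{RR}^{-1})_J. \tag{11}$$

The extension costs no more than the direct updates within the batch, up to a constant factor. Multiplying each of the $m$ rows by its own submatrix of $H$ costs $O(\mu)$ in total: pad the rows with zeros, multiply by $H$, and restrict.

For (i), scale $H$ so that its spectrum lies in $[1/2,1]$. This leaves $\Gamma$ unchanged. In (10) and (11), replace $H_{RR}^{-1}$ by $\sum_{u<t}(I-H_{RR})^u$. The error in this matrix is at most $2^{1-t}$, and a refresh costs $O(t\mu)$.

It remains to bound the accumulation of these errors. Write (11) as $\Delta=xA+\Delta Z$, where $A$ is the batch-diagonal part of $I+\Gamma$ and $Z$ is strictly block triangular. Then $I+\Gamma=A(I-Z)^{-1}$. The circuit uses a matrix $\widetilde Z$ with

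$$\zeta=\|\widetilde Z-Z\|_2\le n2^{1-t}.$$

The singular values of $U$ lie in $[1,\sqrt2]$, and hence so do its diagonal entries. Thus $I+\Gamma$ and its inverse have norm at most $\sqrt2$. The matrix $A^{-1}$ is the batch-diagonal part of $(I+\Gamma)^{-1}$, so $\|(I-Z)^{-1}\|_2\le2$. For $\zeta\le1/4$ we obtain $\|(I-\widetilde Z)^{-1}\|_2\le4$, and

$$\bigl\|A(I-\widetilde Z)^{-1}-(I+\Gamma)\bigr\|_2=\bigl\|(I+\Gamma)(\widetilde Z-Z)(I-\widetilde Z)^{-1}\bigr\|_2\le6\zeta.$$

In both the exact and the approximate circuit, the emitted corrections equal $\Delta-x(I+\Gamma-\Gamma^\circ)$. They therefore satisfy the same error bound. Take $t=\lceil\log(24n/\delta)\rceil$ and count steps as in Lemma 3.2.

For (ii), Lemma A.1 applies all $m$ matrices $H_{RR}^{-1}$ exactly in $O(d\sqrt{m\mu\log d})$ steps. This also bounds the cost of a refresh, and Lemma 3.2 gives the claim. $\square$

**Corollary 6.2.** *Assume (3) with $\alpha\le1/2$, and fix $a\ge3$. Over covariances with $\kappa_2(H)\le2$ and all orders, the worst-case exponent of $d^{-a}$-accurate inverse-Cholesky transport is exactly $2+\alpha/2$.*

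*Proof.* Combine Theorem 5.1(ii), with $m_0$ maximal, with Theorem 6.1(i) and (2). $\square$

## 7 Application to general executors

The simulation in [9] accepts arbitrary decision rules and uses only the values they return. Its counterpart for private orders is a *black-box executor*. This is a computation tree that follows each row's order and presents the group-entry values and the current column values to an external rule. For a column value $u$, it receives an arbitrary real output $u'$ and propagates $x=u-u'$. Each value exchanged costs one step.

**Corollary 7.1** (Black-box executors). *For the orders and covariances of Theorem 1.2(i), every black-box executor has worst-case cost at least a constant multiple of (4), even if it knows its whole weight matrix in advance.*

*Proof.* Run the executor on the zero matrix, and answer its calls so as to prune a different matrix $W$. At a group entry, read the corresponding weights of $W$, add them to the presented values, and find the mask by linear-time selection. When the executor presents $u$ at position $(i,k)$, put $v=u+W_{ik}$. Let $x=v$ if this position is removed and $x=0$ otherwise. Emit $v-x$ and return $u-x$.

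The executor then propagates exactly the removed values of Definition 1.1. We obtain a one-pass algorithm with $O(md)$ additional steps, and the executor already takes at least $md$ steps. $\square$

Table 1 compares the exponents. Its last row uses Theorem 6.1(ii), which gives $(9+\omega)/4\le45/16$.

| Shape and rule | Kernel | Shared order | Private orders |
|---|---|---|---|
| $m=d^\alpha$, $\alpha\le1/2$, fixed $q$ | Direct, exact | $\le2$ | $2+\alpha/2$ |
| Same, with $\kappa_2(H)\le2$ | Inverse-Cholesky, $d^{-3}$-accurate transport | $\le2$ | $2+\alpha/2$ |
| Square, $d^{1/3}\le q\le d^{1/2}$, half removed | Direct, exact | $\le9/4$ | $5/2$ |
| Square, fixed $q$ | Direct, exact | $\le9/4$ | $[5/2,\,21/8]$ |
| Square, fixed $q$ | Inverse-Cholesky, exact | $\le9/4$ | $[5/2,\,45/16]$ |

Table 1: Worst-case exponents after preprocessing. The shared-order column follows from (1) and (2).

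## 8 The roles of order and timing

Two observations locate the source of the factor $\sqrt m$. Both concern the direct kernel with fixed $q$.

First, the cost is governed by the number of distinct orders. If $m\le\sqrt d$ rows use at most $k\le m$ orders, the worst-case cost is $d^{2+o(1)}\sqrt k$. The lower bound is Section 4 with $m_0=k$.

For the upper bound, refresh after every $b=\Theta(d/\sqrt k)$ columns. Divide the rows into at most $2k$ classes, each having one order and at most $\lceil m/k\rceil=O(\sqrt b)$ rows. By (1) and (2), one class processes one batch in $O_\varepsilon(b^{2+\varepsilon})$ steps. Each of the $O(\sqrt k)$ batches therefore costs $O_\varepsilon(d^{2+\varepsilon})$, including its refresh.

Second, private orders can be cheap when the errors are all available at the start. Suppose $m\le d^{1/4}$, and cut each order into $m$ batches. The $m^2$ refresh vectors can now be stacked into one product of cost $O_\varepsilon(d^{2+\varepsilon})$. The contributions inside batches cost $O(d^2)$. In this range, transport has exponent two if either the private orders or the timing restriction is dropped. With both, its exponent is $2+\alpha/2$.

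Three questions remain open. For fixed $q$ and $\alpha>1/2$, the bounds in (5) are not known to meet. For exact inverse-Cholesky transport with fixed $q$ and $m\le\sqrt d$, the cost lies between $d^2m^{1/2}$ and $d^{2+o(1)}m^{3/4}$. Finally, our lower bounds do not apply to an algorithm that both reads all weights in advance and exploits the particular selection rule.

## References

[1] Alimzhan Amanov, Maxim van den Berg, and Jeroen Zuiddam. Multiplying matrices via polynomials: exposition and barriers, 2026. arXiv:2610.30054.

[2] Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[3] Wayne Eberly, Mark Giesbrecht, Pascal Giorgi, Arne Storjohann, and Gilles Villard. Faster inversion and other black box matrix computations using efficient block projections. In *ISSAC*, 2007.

[4] Gudmund S. Frandsen, Johan P. Hansen, and Peter Bro Miltersen. Lower bounds for dynamic algebraic problems. *Information and Computation*, 171(2):333–349, 2001.

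[5] Elias Frantar and Dan Alistarh. SparseGPT: Massive language models can be accurately pruned in one-shot. In *ICML*, 2023.

[6] Elias Frantar, Saleh Ashkboos, Torsten Hoefler, and Dan Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. In *ICLR*, 2023.

[7] Elias Frantar, Sidak Pal Singh, and Dan Alistarh. Optimal Brain Compression: A framework for accurate post-training quantization and pruning. In *NeurIPS*, 2022.

[8] Jia-Wei Hong and H. T. Kung. I/O complexity: The red-blue pebble game. In *STOC*, 1981.

[9] Xiaoyu Li. Exact error-compensated pruning in matrix multiplication time. Preprint, 14 September 2026.

[10] Xiaoyu Li, Yingyu Liang, Zhenmei Shi, and Zhao Song. A tighter complexity analysis of SparseGPT, 2024. arXiv:2408.12151.

[11] Jiří Matoušek. Computing dominances in $E^n$. *Information Processing Letters*, 38(5):277–278, 1991.

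[12] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2 October 2026. github.com/openai/math.

[13] Mihai Pătraşcu and Erik D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35(4):932–963, 2006.

[14] John H. Reif and Stephen R. Tate. On dynamic algorithms for algebraic problems. *Journal of Algorithms*, 22(2):347–371, 1997.

[15] Przemysław Uznański. Rectangular matrix multiplication from polynomial products, 2026. arXiv:2610.10494.

[16] Hugh E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

[17] Raphael Yuster and Uri Zwick. Fast sparse matrix multiplication. *ACM Transactions on Algorithms*, 1(1):2–13, 2005.

[18] Aozhong Zhang, Zi Yang, Naigang Wang, Yingyong Qi, Jack Xin, Xin Li, and Penghang Yin. COMQ: A backpropagation-free algorithm for post-training quantization, 2024. arXiv:2403.07134.

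## A Exact solves with different principal submatrices

The factorization below is the one used by Eberly et al. [3], combined with the standard displacement representation of a block Hankel inverse. We give a proof for real positive definite matrices and batch the products across rows. Vectors in this appendix are columns.

**Lemma A.1.** *For $H\succ0$ and any $m$ index sets $R_i$, the maps $z_i\mapsto H_{R_iR_i}^{-1}z_i$ have a joint linear program of size $O(d\sqrt{m\mu\log d})$.*

*Proof.* Fix $1\le T\le d$ and put $p=\lceil d/T\rceil$. Pad one principal submatrix with an identity block to obtain $A\succ0$ of order $pT\le2d$. Let $Y$ be the vertical stack of $T$ identity matrices of order $p$. For $\xi>0$, define

$$D=\operatorname{diag}(\xi^j),\qquad \widehat A=DAD,\qquad K=[\,Y,\ \widehat AY,\ \dots,\ \widehat A^{T-1}Y\,].$$

We first show that $K$ is invertible for small $\xi$. By the min–max principle, the eigenvalues of $\widehat A$ in decreasing order satisfy $\lambda_j=\Theta(\xi^{2j})$ as $\xi\to0$. Let $v_j$ be a corresponding unit eigenvector. The quadratic forms of $\widehat A$ and $\widehat A^{-1}$ give $\|Dv_j\|_2=O(\xi^j)$ and $\|D^{-1}v_j\|_2=O(\xi^{-j})$. With suitable signs, the eigenvector matrix $V$ therefore tends to $I$.

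Expand $\det(V^\top K)$ along its block columns. An ordered partition $(I_0,\dots,I_{T-1})$ of the rows into sets of size $p$ contributes

$$\pm\prod_{a<T}\Bigl(\det (V^\top Y)_{I_a,:}\prod_{j\in I_a}\lambda_j^a\Bigr).$$

All the minors are bounded. The eigenvalue product has its smallest order in $\xi$ for exactly one partition, namely the consecutive blocks in reverse order. Each minor in that term tends to one. Hence the determinant is nonzero for small $\xi$. Fix such a value.

The matrix $M=K^\top\widehat AK$ is block Hankel, and

$$A^{-1}=DKM^{-1}K^\top D.$$

Applying $K$ and $K^\top$ takes $2(T-1)$ products with $A$ and $O(dT)$ further steps.

To apply $M^{-1}$, let $Z_+$ and $Z_-$ be the cyclic and negacyclic block down-shifts. They are orthogonal, and their $T$-th powers are $I$ and $-I$. The matrix $Z_+M-MZ_-^\top$ vanishes outside its first block row and column, so it has rank at most $2p$. Multiply it by $M^{-1}$ on both sides and then by $-Z_-$ on the left. This gives vectors $f_u,g_u$ with

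$$M^{-1}-Z_-M^{-1}Z_+=\sum_{u<2p}f_ug_u^\top.$$

Telescoping yields

$$2M^{-1}=\sum_{u<2p}\sum_{a<T}Z_-^af_ug_u^\top Z_+^a.$$

For each $u$, applying the inner sum consists of $p$ cyclic correlations and $p$ negacyclic convolutions of length $T$ with fixed vectors. The fast Fourier transform, on pairs of reals, thus applies $M^{-1}$ in $O(p^2T\log(2T))$ steps.

Run these programs for all $m$ sets together. Each round of products with the matrices $A$ costs $O(\mu)$, by zero padding as in Section 6. Since $md\le\mu$, the total is

$$O\bigl(T\mu+md^2T^{-1}\log d\bigr).$$

Choose $T=\lceil d\sqrt{m\log d/\mu}\,\rceil$. The bounds $md\le\mu\le2md^2$ give $T\le d$ and the stated size. $\square$
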